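# A Global Optimization Method for Convex Stackelberg Problems with Short Certificates: Oracle Complexity Subexponential in Dimension and Polylogarithmic in Precision

Claude

*Autonomous unpublished manuscript*

***Abstract*—A global method is given for the optimistic Stackelberg problem in $d$ bounded variables, described by $q$ convex Lipschitz functions with a first-order oracle. If some $m$ inequalities, each accurate to $\eta$, certify a lower bound on the optimal value, the method proves that bound with $q^2(2m)^{O(d^{0.98})}\log^3(1/\eta)$ oracle calls, without knowing the inequalities. It also locates the optimal solutions when their location has such a certificate. Only oracle calls are counted. The main tool is a theorem on points and halfspaces that needs no margin assumption.**

## I. Introduction

In a Stackelberg problem, a leader chooses a decision knowing that a follower will answer it optimally. The problem is nonconvex even when all of its functions are convex, so a global method must prove that no better decision lies elsewhere.

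Shimizu and Lu [17] treated a jointly convex lower level together with an upper level made of convex functions or their differences. They reduced the problem to a sequence of concave programs, which they solved by outer approximation. They closed by pointing to the need for more effective algorithms.

No method is fast on every instance, because concave minimization is a special case. Many instances nevertheless have a short proof of optimality, consisting of a few well-chosen cuts and function values. This leads to a basic question: *if a short proof exists, can it be found without exponential effort in the dimension?*

Several lines of work bear on this question. Outer approximation and branch-and-bound converge [10], but outer approximation can take exponentially many steps even on convex programs [15, Sec. 3.3]. Comparisons with the best method for each instance are known for Lipschitz optimization, with a loss exponential in the dimension [3], and for a planar problem with a separation oracle [9].

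The closest techniques come from learning theory. Patel and Vempala [16] learn an intersection of $m$ halfspaces with margin $\eta$ in time $\exp(O(\sqrt{d\log m\log(1/\eta)}))$, up to polynomial factors. This ceases to be subexponential once $\log(1/\eta)$ is of order $d$, as it typically is when an exact answer is wanted. Alman, Patel, and Servedio [1] need no margin, but their bound is subexponential only for fewer than about $\log d/\log\log d$ halfspaces. The general geometric estimates that need no margin lose a factor $m^{\Theta(d)}$ [7], [18].

This paper answers the question affirmatively for the number of oracle calls. First, proving a bound is transformed into refuting a family of linear Stackelberg problems. Next, we prove a theorem on points and halfspaces whose exponent is sublinear in $d$ and independent of the size of the coordinates. Finally, that theorem is used to choose the trial points of a centerpoint method.

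When $m$, $q$, and the number of digits $\log(1/\eta)$ are polynomial in $d$, the method makes $\exp(O(d^{0.98}\log d))$ calls. To our knowledge, this is the first subexponential guarantee in that regime, even for concave programming. It needs no constraint qualification and no penalty parameter. The guarantee is asymptotic, and the arithmetic between calls may take exponential time.

## II. Problem Formulation

Let $X\subset[-1,1]^N$ be a given closed set, and put $Y=[-1,1]^n$, $d=N+n$, and $U=[-1,1]^d$. The problem is

$$\min_{x\in X,\ z}\ F(x,z) \tag{1a}$$

$$\text{subj. to } G(x,z)\le 0 \tag{1b}$$

$$z\in\arg\min_{y\in Y}\{f(x,y)\mid g(x,y)\le 0\}. \tag{1c}$$

*Assumption 1:* The data are convex functions $\varphi_1,\dots,\varphi_q$ on $R^d$, each 1-Lipschitz in the maximum norm. The function $f$ and the components of $g$ are members of this list. Each of $F$ and the components of $G$ is a member or a difference of two members.

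The data are unknown to the method. An *oracle call* at $v\in U$ returns the value and a subgradient of every $\varphi_i$ at $v$. Below, every affine function on $U$ has a slope of $\ell_1$-norm at most 1.

A *statement* is an inequality of one of the forms

$$\varphi_i(v)\le t,\qquad \varphi_i\ge\ell\ \text{ on } U, \tag{2}$$

where $v\in U$ and $\ell$ is affine. We call these *upper* and *lower* statements. There are $2q$ *kinds* of statement, and the statements of one kind form a convex set in $R^{d+1}$. The *violation* of a statement is $\varphi_i(v)-t$ or $\max_U(\ell-\varphi_i)$, respectively.

For $Z\subset U$, the *claim* $(Z,\alpha)$ says that every feasible point $u=(x,z)\in Z$ of (1) has $F(u)>\alpha$. Fix $0<\eta\le1/2$.

*Definition 1:* A *certificate of precision* $\eta$ for a claim is a set of true statements with the following property. The claim holds for all data that satisfy Assumption 1 and violate none of these statements by more than $\eta$.

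*Remark 1:* One call yields $2q$ true statements. Suppose that any method, even one designed for the instance at hand, proves a claim with $k$ calls, and that its conclusion tolerates errors of $\eta$ in these statements. Then the claim has a certificate of size $2qk$.

## III. Problem Transformation

A *scenario* for the claim $(Z,\alpha)$ is a tuple $\pi=(u,\ell_1,\dots,\ell_q)$ such that $u$ is a counterexample to the claim for the affine data $\ell_1,\dots,\ell_q$. The set of scenarios does not depend on the unknown functions. For a statement $e$ as in (2), put

$$\Delta(e,\pi)=\ell_i(v)-t\quad\text{or}\quad\Delta(e,\pi)=\ell(u)-\ell_i(u), \tag{3}$$

respectively. For each kind, $\Delta$ is affine in $e$.

*Proposition 1:* If $\mathcal E$ is a certificate of precision $\eta$, then every scenario $\pi$ has $\Delta(e,\pi)>\eta$ for some $e\in\mathcal E$.

*Proof:* Suppose that this fails for $\pi$. Let $\tilde\varphi_i$ be the maximum of $\ell_i$ and the functions $\ell-\eta$ taken from the lower statements on $\varphi_i$. These data violate no statement of $\mathcal E$ by more than $\eta$. Moreover, $\tilde\varphi_i\ge\ell_i$, with equality at $u$.

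Passing from the $\ell_i$ to the $\tilde\varphi_i$ can only shrink the follower's feasible set and raise its objective, and it changes no value at $u$. Hence $u$ remains a counterexample, a contradiction. ■

For the converse, let $\Pi$ be the set of scenarios with $|\ell_i(0)-\varphi_i(0)|\le3$ for all $i$.

*Proposition 2:* Let $\mathcal E$ be a set of true statements that includes those given by a call at 0. If every $\pi\in\Pi$ has $\Delta(e,\pi)>3\eta/4$ for some $e\in\mathcal E$, then $\mathcal E$ is a certificate of precision $\eta/2$.

*Proof:* Suppose that data $\tilde\varphi$ violate $\mathcal E$ by at most $\eta/2$ and have a counterexample $u=(x,z)$. Then $z$ minimizes $\max\{\tilde f(x,\cdot)-\tilde f(u),\ \tilde g_j(x,\cdot)\}$ over $Y$, with value zero. Hence there are subgradients $s_0$ of $\tilde f$ and $s_j$ of the active $\tilde g_j$ at $u$, and convex weights $\lambda_j$, such that

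$$\sum_{j\ge0}\lambda_js_j\cdot(0,y-z)\ge0\qquad\text{for all } y\in Y.$$

Let the $\ell_i$ be tangents at $u$, using these slopes where they are specified. If $\lambda_0>0$, they form a scenario. If $\lambda_0=0$, replace each active constraint slope $s_j$ by $(1-\theta)s_j-\theta s_0$, with $\theta=\eta/16$, keeping the value at $u$. The new linear constraints imply $s_0\cdot(0,y-z)\ge0$, so again we have a scenario $\pi$.

In both cases $\ell_i(u)=\tilde\varphi_i(u)$ and $\ell_i\le\tilde\varphi_i+\eta/4$ on $U$. Therefore $\Delta(e,\pi)\le3\eta/4$ for every $e\in\mathcal E$. The Lipschitz bound and the statements at 0 give $\pi\in\Pi$, a contradiction. ■

## IV. A Theorem on Points and Halfspaces

Testing a statement should be useful whatever the outcome. If true, it should refute many scenarios. If false, it should eliminate many other candidate statements. The following theorem supplies such a statement.

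*Theorem 1:* There is an absolute constant $C_0$ with the following property. Let $A$ and $B$ be finite families of vectors in $R^d$, and suppose that $a\cdot b>0$ for at least a fraction $1/m$ of the pairs. Put

$$\delta=(2m)^{-C_0d^{0.98}}.$$

Then there is $B'\subset B$ with $|B'|\ge\delta|B|$ such that every $b\in\operatorname{conv}B'$ satisfies $a\cdot b>0$ for at least $\delta|A|$ members of $A$.

*Proof:* See Appendix. ■

The difficulty is that the positive products may be arbitrarily small compared with the negative ones. The proof shows that, on a large submatrix and after rescaling rows and columns, they are comparable. It uses two lemmas. The first is due to Cohen et al. [6].

*Lemma 1:* Let $a_1,\dots,a_k$ lie in a space of dimension at most $d$, and let $0<\tau<1$. There are factors $r_i\in[0,1]$, at most $\tau k$ of them different from 1, such that

$$(r_ia_i\cdot b)^2\le\frac d\tau\cdot\frac1k\sum_j(r_ja_j\cdot b)^2\qquad\text{for all } i \text{ and } b.$$

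*Proof:* Put $\beta=d/(\tau k)$ and $S=\iota I+\sum t_ia_ia_i^T$, with $\iota>0$. Maximize $\beta\sum\log t_i-\log\det S$ over $t\in(0,1]^k$. At the maximum, $t_ia_i^TS^{-1}a_i\le\beta$, with equality when $t_i<1$. These numbers sum to at most $d$, so at most $\tau k$ of the $t_i$ are below 1. Also $t_i(a_i\cdot b)^2\le\beta\,b^TSb$. Let $\iota\to0$ along a convergent subsequence and put $r_i=\sqrt{t_i}$. ■

The second lemma treats the case with a margin. It is a counting argument with the same square-root tradeoff as [16].

*Lemma 2:* Let a matrix of rank at most $d$ have entries in $[-1,1]$, of which a fraction at least $\theta$ are at least $\theta$. Put $\beta=(\theta/9d)^{2\sqrt d}$. Then there is a set containing at least a fraction $\beta$ of the columns, every convex combination of which is positive in at least a fraction $\beta$ of the rows.

*Proof:* Using a basis of columns of maximal volume, write the entries as $u\cdot v$ with $u,v\in[-1,1]^d$. Take a grid of at most $(9d/\theta)^d$ points that approximates this cube to within $\theta/4d$ in each coordinate. Call a grid point $v'$ *light* if $u\cdot v'\ge\theta/2$ for less than a fraction $\beta$ of the rows.

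Draw $k=\lceil\sqrt d\rceil$ independent rows $u_i$, and keep the columns with $u_i\cdot v\ge\theta$ for all $i$. By Jensen's inequality, the expected fraction kept is at least $\theta^k$. The probability that some light point has $u_i\cdot v'\ge\theta/2$ for all $i$ is at most $(9d/\theta)^d\beta^k\le\theta^k/9$.

Hence some draw avoids that event and keeps a fraction at least $8\theta^k/9\ge\beta$. The grid point nearest to a convex combination of kept columns is then not light, and the assertion follows. ■

*Corollary 1:* Suppose that a fraction $1/m$ of the entries of a nonnegative matrix of rank $d$ are zero. Then it has a zero submatrix containing a fraction $(2m)^{-O(d^{0.98})}$ of the rows and of the columns.

*Proof:* Write the entries as $a\cdot b$. Apply Theorem 1 to the vectors $(-a,\theta)$ and $(b,1)$, where $\theta>0$ is less than every positive entry divided by the number of columns. A row whose average over $B'$ is below $\theta$ vanishes on $B'$. ■

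*Remark 2:* Lovett [13] conjectured a bound $\exp(-O(\sqrt d))$ for all real matrices with mostly zero entries. It is known under restrictions on the sizes of the entries [11]. Corollary 1 gives a weaker exponent for nonnegative entries of arbitrary size. The intersection matrix of sets of size about $\sqrt d$ shows that $0.98$ cannot be replaced by a number below $1/2$ in Theorem 1 [13].

## V. Global Optimization of the Stackelberg Problem

Put $\kappa=\eta/24$, and measure affine functions by $\max_U|\ell|$.

Choose a $\kappa$-net $R\subset\Pi$, where the distance is the maximum over $|u|_\infty$ and the $\ell_i$. By comparing volumes, we can take $\log|R|=O(qd\log(1/\eta))$. The function $\Delta$ is 3-Lipschitz in $\pi$.

For each kind, choose a $\kappa$-net of *candidates* among the statements with $|t-\varphi_i(0)|\le1$ or $|\ell(0)-\varphi_i(0)|\le2$. Upper statements are measured by $|v|_\infty+|t|$. Each net has logarithmic size $O(d\log(1/\eta))$. Both $\Delta$ and the violation are 1-Lipschitz in the statement.

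We say that $e$ *covers* $\pi$ if $\Delta(e,\pi)>\eta-\kappa$. For each kind, this has the form $a(\pi)\cdot b(e)>0$ in $R^{d+2}$, with $b(e)=(e,1)$.

We use the centerpoint theorem, as in [4]. The convex hull of a finite set in $R^{d+1}$ contains a point such that every halfspace containing that point contains a fraction $1/(d+2)$ of the set.

*Main Algorithm:*

Step 1) Given the claim, $m$, and $\eta$, call the oracle at 0 and record the resulting statements. Form the nets, and set $n_0:=|R|$.

Step 2) If $R$ is empty, accept the claim and stop. If $|R|\le n_0/2$, set $n_0:=|R|$.

Step 3) Choose a kind for which the set $B$ of remaining candidates covering at least $n_0/2m$ members of $R$ is nonempty. If there is none, stop without accepting.

Step 4) Apply Theorem 1 to $R$ and $B$, with $2m$ in place of $m$. Let $e$ be a centerpoint of the resulting set $B'$.

Step 5) Test $e$. If it is confirmed, record $e$ weakened by $2\kappa$ and delete from $R$ every scenario that $e$ covers. Otherwise delete the candidates in the halfspace returned by the test. Go to Step 2.

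*Partial Algorithm for Step 5:*

Step 5–1) For an upper statement $(v,t)$, call the oracle at $v$, obtaining the tangent $\ell_v$. If $\varphi_i(v)-t>\kappa$, return the halfspace $\{(v',t')\mid\ell_v(v')-t'>\kappa\}$. Otherwise confirm.

Step 5–2) For a lower statement $\ell$, find $v\in U$ that maximizes $\ell-\varphi_i$ to within $\kappa$. The center-of-gravity method does this with $O(d\log(1/\eta))$ calls [14]. If $\ell(v)-\varphi_i(v)>\kappa$, return the halfspace $\{\ell'\mid\ell'(v)-\varphi_i(v)>\kappa\}$. Otherwise confirm.

A confirmed statement has violation at most $2\kappa$. A returned halfspace contains $e$, and all of its members have violation greater than $\kappa$.

*Theorem 2:* Let Assumption 1 hold. The Main Algorithm stops after at most

$$T=q^2(2m)^{O(d^{0.98})}\log^3(1/\eta) \tag{4}$$

oracle calls. If it accepts, the recorded statements are a certificate of precision $\eta/2$, so the claim is true. It accepts whenever the claim has a certificate of size $m$ and precision $\eta$.

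*Proof:*

*Number of Calls:* Call a period with constant $n_0$ a phase. There are $O(qd\log(1/\eta))$ phases. Let $\delta$ be the fraction supplied in Step 4.

A confirmation deletes at least $\delta n_0/2$ scenarios, so a phase contains $O(1/\delta)$ confirmations. Within a phase, the set $B$ of each kind can only shrink, and a rejection removes a fraction $\delta/(d+2)$ of it. Hence a phase contains $O(qd^2\log(1/\eta)/\delta)$ tests. Multiplying by the cost of a test gives (4).

*Validity of Acceptance:* Every deleted scenario has $\Delta>\eta-3\kappa$ for a recorded true statement. If $R$ becomes empty, every $\pi\in\Pi$ therefore has $\Delta>\eta-6\kappa=3\eta/4$ for such a statement. Proposition 2 applies.

*Acceptance When a Certificate Exists:* Strengthen each statement of the certificate until its violation is zero. It then lies in the region covered by the net, so it can be rounded to a candidate. These candidates have violation at most $\kappa$ and are never deleted.

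By Proposition 1, they cover all of $R$. One of them covers at least $|R|/m\ge n_0/2m$ members, so the algorithm never stops in Step 3. ■

Neither the bound to be proved nor the location of the solution has to be known in advance.

*Theorem 3:* Let Assumption 1 hold, let (1) have an optimal solution with value $F^*$, and let $m$ and $\eta$ be given.

1) With $O(T\log(1/\eta))$ calls one can compute $\hat\alpha<F^*$ such that $\hat\alpha\ge\alpha-\eta$ whenever $(U,\alpha)$ has a certificate of size $m$ and precision $\eta$.

2) Let $0<\rho<1$ be given. Suppose that, for some unknown cube $Q$ of side $\rho$, the claim $(U\setminus Q,F^*+\eta)$ has such a certificate. Then $O(Td\log(2/\rho)\log(1/\eta))$ calls yield a box with sides at most $3\rho$ that contains every optimal solution.

*Proof:* For $Z\subset U$, bisect on $\alpha\in[F(0)-3,F(0)+3]$ to width $\eta$. Raise the lower end when the Main Algorithm accepts $(Z,\alpha)$, and lower the upper end otherwise. Let $\hat\alpha(Z)$ be the final lower end.

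The claim $(Z,\hat\alpha(Z))$ is true. A certificate also serves for smaller sets and smaller bounds. Hence $\hat\alpha(Z)\ge\alpha-\eta$ for every $\alpha$ in the interval such that $(Z,\alpha)$ has a certificate of the given size and precision. This proves 1).

For 2), start with the box $U$. While some side exceeds $3\rho$, cut that side into thirds and compute $\hat\alpha$ on the two closed outer thirds. Discard one with the larger value, keeping the closure of the rest.

Suppose that the discarded third contained an optimal solution. Its value of $\hat\alpha$ would be below $F^*$, and it would meet $Q$. The other outer third would then miss $Q$ and have $\hat\alpha\ge F^*$, a contradiction. The process ends after $O(d\log(2/\rho))$ cuts. ■

## VI. Example

Let $n=1$, $F=-y$, $f=y$, and $g=(h(x)-y)/2$, where $h$ is convex and 1-Lipschitz with $|h|\le1/2$ on $[-1,1]^N$. The follower answers $y=h(x)$, so (1) maximizes $h$ over $X$. Let $\beta$ be the maximum, and let $\eta\le1/4$.

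Suppose that $X\subset\operatorname{conv}\{v_1,\dots,v_k\}$ for some *unknown* points of $[-1,1]^N$ with $h(v_j)\le\beta$. Take the lower statements $F\ge-y$ and $f\ge y$, and the values of $f$ and $g$ at the points $(v_j,\beta+2\eta)$ as upper statements.

For any data that violate these by at most $\eta$, the follower can choose $y=\beta+2\eta$ at every $x\in X$, at cost at most $\beta+3\eta$. Its answer thus satisfies $z\le\beta+4\eta$, and the leader's cost is at least $-\beta-5\eta$. Hence $(U,-\beta-6\eta)$ has a certificate of size $2k+2$.

If $k$ is polynomial in $N$, Theorem 3 finds the optimal value to within $7\eta$ with $\exp(O(N^{0.98}\log N))\log^4(1/\eta)$ calls. When $X$ is a cube, one pass over its vertices already takes $2^N$ evaluations.

## VII. Summary and Conclusions

Proving a bound for the convex Stackelberg problem was transformed into refuting linear scenarios. A theorem on points and halfspaces then provided tests that make progress whatever their outcome. As a result, any bound with a certificate of polynomial size can be proved with a number of oracle calls that is subexponential in the dimension and polylogarithmic in the precision.

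The exponent $0.98$ has not been optimized, and we do not know whether it can be lowered to $1/2$. The nets used between calls are exponentially large. Finding classes of problems for which the running time is also subexponential remains open.

## Appendix
## Proof of Theorem 1

The proof combines a density increment, as in [12], with an energy increment, as in [8]. The vectors $\chi_T$ below are averaged Chow parameters [5].

By appending zero coordinates, we may assume that $d$ is large. Put

$$L=\log d,\quad K=d^{1/50},\quad\varepsilon=K/d,\quad\lambda=K^{-21},\quad\omega=d^{-5},\quad\tau=d^{-20}.$$

A fraction is *negligible* if it is $O(d^{-100})$. We write $\|\cdot\|$ for the Frobenius norm, and call the members of $A$ rows and those of $B$ columns.

*Choice of a Rectangle:* Choose a nonempty rectangle in $A\times B$ that maximizes its density of positive pairs times the $\varepsilon$th power of its relative size. Its relative size is at least $m^{-1/\varepsilon}$. From now on, $A$ and $B$ denote its sides, with uniform measures $\nu$ and $\mu$.

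Let $p(a,b)$ be the indicator of $a\cdot b>0$, divided by its mean. For functions $f,h$ with values in $[0,1]$,

$$E[p\,f(a)h(b)]\le(Ef\cdot Eh)^{1-\varepsilon}. \tag{A1}$$

For indicators this is maximality. The general case follows by integrating over level sets and using concavity.

We keep $p$ fixed while multiplying rows and columns by nonnegative factors, so $a\cdot b\ge0$ wherever $p>0$. Apply Lemma 1 to the rows, changing at most half of them. Restrict to their span and change coordinates, preserving the products $a\cdot b$, so that

$$E\,aa^T=I,\qquad|a|^2\le2d.$$

For nonempty $T\subset B$, let $w_T(a)$ be the mean of $p(a,b)$ over $b\in T$. Put

$$c_T=-\log\mu(T),\qquad\chi_T=E[w_Ta],\qquad\Sigma_T=E[w_Taa^T].$$

Since $x^{1-\varepsilon}\le(1-\varepsilon)x+\varepsilon$, (A1) bounds the integral of $p-1$ over any rectangle by $\varepsilon$. As $Ep=1$, we get $E[(p-1)fh]\le4\varepsilon$ for functions with values $\pm1$. Grothendieck's inequality, whose constant is below 2 (see [2]), gives

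$$E_b\big|E_a[(p-1)u(a)]\big|\le8\varepsilon\max|u|$$

for every $u$ with values in a Euclidean space. Take $u=aa^T$ and $u=a$. By Markov's inequality, there is $B_0$ with $\mu(B_0)\ge1/2$ such that every nonempty $T\subset B_0$ satisfies

$$\|\Sigma_T-I\|\le100K,\quad\sqrt d\,|\chi_T-Ea|\le100K,\quad1-\varepsilon\le Ew_T\le5. \tag{A2}$$

The lower bound on $Ew_T$ comes from (A1) on $A\times(B\setminus T)$. For these $T$ we also have

$$E|w_T-1|=O(\varepsilon(c_T+1)),\qquad\big\|E[|w_T-1|aa^T]\big\|=O\big(K+\varepsilon\sqrt d\,(c_T+L)\big). \tag{A3}$$

To see this, write $|w_T-1|=(1-w_T)+2(w_T-1)^+$. The first term is controlled by (A2). For the second, (A1) gives

$$E[f(w_T-1)]\le e^{\varepsilon c_T}x^{1-\varepsilon}-x,\qquad x=Ef.$$

Taking $f=1_{\{w_T>1\}}$ yields $E(w_T-1)^+\le e^{\varepsilon c_T}-1+\varepsilon$. Next multiply this $f$ by $(u\cdot a)^2/2d$, where $|u|=1$. Then $x\le1/2d$, and the bound is increasing in $x$ on that range. Hence

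$$E[(w_T-1)^+aa^T]\preceq\big(e^{\varepsilon(c_T+\log2d)}-1\big)I.$$

This proves (A3) if $\varepsilon(c_T+\log2d)\le1$. Otherwise use $(w_T-1)^+\le w_T$ and (A2).

*Choice of a Set of Columns:* Define

$$\psi(z)=z-1-\log z,\qquad\Phi(w)=(1+\omega)\,\psi\Big(\frac{w+\omega}{1+\omega}\Big),\qquad\Gamma_T=E[\Phi(w_T)aa^T].$$

The function $\Phi$ is convex, and $0\le\Phi(w)=O(L|w-1|)$ for $w\ge0$. Choose a nonempty $C\subset B_0$ maximizing

$$\Psi(T)=K\|\Gamma_T\|+d\,|\chi_T-Ea|^2+\frac{\lambda}{\varepsilon L^2}E\Phi(w_T)-\lambda c_T.$$

By (A2) and (A3), the first three terms total $O(LK^2)+o(\lambda)c_T$. Comparison with $\Psi(B_0)\ge-\lambda\log2$ gives

$$c_C=O(LK^{23})=o(\sqrt d),\qquad\|\Gamma_C\|=O(LK). \tag{A4}$$

Write $w=w_C$. From now on, averages and fractions of columns are taken in $C$.

Partition $C$ into sets $T_i$ with relative sizes $\sigma_i$ and entropy $H=-\sum\sigma_i\log\sigma_i$. Put $z_i=(w_{T_i}+\omega)/(w+\omega)$, so that $\sum\sigma_iz_i=1$, and put

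$$\gamma(a)=\sum\sigma_i\Phi(w_{T_i})-\Phi(w)=(1+\omega)\sum\sigma_i\psi(z_i).$$

We have $\sum\sigma_i\Psi(T_i)\le\Psi(C)$. By convexity, each of the first three terms of $\Psi$ increases on average. Each therefore increases by at most $\lambda H$, which gives

$$E\gamma\le\varepsilon L^2H,\qquad d\sum\sigma_i|\chi_{T_i}-\chi_C|^2\le\lambda H, \tag{A5}$$

$$\big\|E[\gamma\,aa^T]\big\|^2=O(L\lambda H)\qquad\text{if }\lambda H\le K^2. \tag{A6}$$

For (A6), put $D=E[\gamma aa^T]$. Then $\|\Gamma_C+D\|\le\|\Gamma_C\|+\lambda H/K$. Also $\|\Gamma_C+D\|^2\ge\|\Gamma_C\|^2+\|D\|^2$, because both matrices are positive semidefinite. Now use (A4).

*Three Tail Estimates:* Put $S_0=\{a\mid w(a)<\omega\}$. Each of the following holds for all but a negligible fraction of the columns $b$.

(i) For a fixed vector $\zeta$ with $|\zeta|=O(\sqrt d)$, we have $|\zeta\cdot(\chi_{\{b\}}-\chi_C)|\le K^{-2}$.

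(ii) $E_a[p\,1_{S_0}]\le d^{-3}$.

(iii) For a fixed $f:A\to[0,1]$ and a fixed $x\ge\max(Ef,d^{-50})$, we have $E_a[pf]\le2x$.

Let $T$ be the exceptional set, taking one sign at a time in (i), and let $\sigma$ be its relative size. The partition $\{T,C\setminus T\}$ has $H\le\sigma\log(e/\sigma)$.

For (i), (A5) gives $\log(e/\sigma)=\Omega(K^{17})$. For (ii), use $\psi(z)\ge z/2-1$ on $S_0$. Then (A5) gives $d^2/4-1\le\varepsilon L^2\log(e/\sigma)$. For (iii), (A1) gives $x\mu(T)\le2^{-1/\varepsilon}$. In view of (A4), $\sigma$ is negligible in each case.

The same proof gives (iii) with rows and columns interchanged. In particular, $w\le2$ on all but a negligible fraction of the rows.

*Splitting of the Space:* Let $V$ be spanned by the eigenvectors of $\Sigma_C$ with eigenvalue below $1/2$, and let $W=V^\perp$. By (A2),

$$\dim V\le s:=4\cdot10^4K^2.$$

Apply Lemma 1 to the projections $b_V$, $b\in C$, changing at most half of them, and multiply the whole columns by the resulting factors. On the span of the new $b_V$ there are linear coordinates $\xi(b)$ with

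$$E\,\xi\xi^T=I,\qquad|\xi|^2\le2s.$$

Partition $C$ into $O(s)^s$ sets on which $\xi$ has diameter at most $1/(1000\sqrt s)$. This partition has $H=O(K^2L)$. With its function $\gamma$, put

$$S_1=\{a\mid w\le2,\ \gamma\ge10^{-6}/s\},\qquad A_1=\{a\mid\omega\le w\le2\}\setminus S_1.$$

From (A5) and (A6),

$$d\,\nu(S_1)=O(K^5L^3),\qquad E[1_{S_1}aa^T]\preceq O(K^{-15/2}L)\,I. \tag{A7}$$

The Cauchy–Schwarz inequality now gives

$$E[1_{S_1}|\zeta\cdot a|]=O(K^{-5/4}L^2)=o(1/K)\qquad\text{if }|\zeta|=O(\sqrt d). \tag{A8}$$

By (A3), (A4), and (A7), $\nu(A_1)=1-o(1)$.

We next show that

$$\big|E_b[(p-w)\xi]\big|\le\frac{w(a)}{100\sqrt s}\qquad(a\in A_1). \tag{A9}$$

Replacing $\xi$ by its mean $\xi_i$ on each part costs at most $2w/(1000\sqrt s)$. For the remaining sum, use $(\sqrt z-1)^2\le\psi(z)$ and $(\sqrt z+1)^2\le2(\sqrt z-1)^2+8$. For a unit vector $u$, Cauchy–Schwarz gives

$$\sum\sigma_i|z_i-1|\,|u\cdot\xi_i|\le\sqrt\gamma\,\sqrt{4s\gamma+8}\le4\sqrt\gamma.$$

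Multiplying by $w+\omega\le2w$ and adding the two contributions proves (A9).

*Final Rescaling:* Apply Lemma 1, with $\tau=d^{-20}$, to the rows in $A_1$ and to the columns in $C$. Call the factors $r(a)$ and $t(b)$, and put $r=0$ outside $A_1$. Define

$$M(a,b)=r(a)t(b)\,a\cdot b,\qquad\Lambda=E[w|M|].$$

The two inequalities from Lemma 1 bound $\max M^2$ by $(d/\tau)^2$ times the mean of $M^2$ on $A_1\times C$. Hence

$$\max|M|\le2(d/\tau)^2\Lambda/\omega\le d^{48}\Lambda. \tag{A10}$$

Moreover, $\Lambda>0$. Indeed, at least $0.4$ of the rows have received only nonzero factors, and so has a set $T$ containing at least $0.4$ of $C$. By (A2), the $p$-mass of $A\times T$ is at least $(1-\varepsilon)\mu(T)$. By (A1) and (A4), the other rows carry at most $0.7\mu(T)$ of it. Thus $M$ has a positive entry.

Put $\Xi=E[t^2\xi\xi^T]\succeq I/2$, and define

$$k(b,b')=t(b)t(b')\,\xi(b)^T\Xi^{-1}\xi(b'),\qquad v(b)=E_{b'}[k(b,b')t(b')b'].$$

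Since $b_V$ is linear in $\xi(b)$, the vector $t(b)b-v(b)$ lies in $W$. Write $M=M_V+M_W$, where

$$M_V(a,b)=r(a)\,a\cdot v(b)=E_{b'}[k(b,b')M(a,b')].$$

The kernel $k$ is symmetric, and $E_b\,k(b,b')^2=k(b',b')\le4s$. Therefore

$$E[w|M_W|]\le(1+2\sqrt s)\Lambda,\qquad\max|M_W|\le(1+2\sqrt s)\max|M|. \tag{A11}$$

*Estimate of $M_V$:* We have $E[(p-w)M_V]=E[Mh_V]$, where

$$h_V(a,b')=t(b')\,\xi(b')^T\Xi^{-1}E_b[(p-w)t\xi].$$

Apply the interchanged form of (iii) to the columns with $t<1$. Together with (A9), it gives

$$|h_V|\le0.03w+O(s\tau)\le w/8$$

on $A_1$, apart from a negligible fraction of the rows. On all of $A_1$, $|h_V|=O(s)$. By (A10),

$$|E[(p-w)M_V]|\le(1/8+o(1))\Lambda. \tag{A12}$$

*Estimate of $M_W$:* Let $S_2$ consist of the rows with $w>2$ and the rows of $A_1$ with $r<1$. Then $\nu(S_2)\le2\tau$, and $E[w1_{S_2}]\le4\tau$ by (A1). Every row with $r\ne1$ lies in $S_0\cup S_1\cup S_2$.

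Consider the operator $\Sigma'=E[wr^2a_Wa_W^T]$ on $W$. By the definition of $W$ and (A7), $\Sigma'\succeq I/4$. Put

$$\zeta(a')=r(a')\Sigma'^{-1}a'_W,$$

so that $|\zeta(a')|\le4\sqrt{2d}$ and $|\zeta(a')\cdot a|\le8d$. Every $y\in W$ satisfies $y=E_{a'}[w(a')r(a')(a'\cdot y)\zeta(a')]$. Applying this to $y=t(b)b-v(b)$ gives

$$E[(p-w)M_W]=E[wM_Wh_W],$$

where

$$h_W(a',b)=\zeta(a')\cdot(\chi_{\{b\}}-\chi_C)-E_a[(p-w)(1-r)\,\zeta(a')\cdot a].$$

Fix $a'$. For all but a negligible fraction of the columns, the following bounds hold.

- The first term is at most $K^{-2}$ in absolute value, by (i).
- The rows in $S_0$ contribute $O(d^{-2})$, by (ii).
- The rows in $S_1$ contribute $o(1/K)$, by (A8) and (iii) with $f=1_{S_1}|\zeta(a')\cdot a|/8d$.
- The rows in $S_2$ contribute $O(d\tau)$, by (iii).

Thus $h_W=o(1/K)$ outside a negligible set of pairs. Everywhere, $h_W=O(d)$ by (A2). Since $\sqrt s=O(K)$, (A10) and (A11) yield

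$$|E[(p-w)M_W]|=o(\Lambda). \tag{A13}$$

*Conclusion:* Because $E[pM]\ge0$, (A12) and (A13) give $E[wM]\ge-\Lambda/3$. Hence $E[wM^+]\ge\Lambda/3$. Normalize so that $\max|M|=1$. By (A10) and $w\le2$ on $A_1$, at least a fraction $d^{-49}$ of the entries on $A_1\times C$ are at least $d^{-49}$.

Apply Lemma 2 with $\theta=d^{-49}$. It loses a factor $\exp(O(\sqrt d\log d))$, and the columns it selects are nonzero. A convex combination of the corresponding original columns is a positive multiple of a convex combination of the rescaled ones. A positive rescaled product implies a positive original product.

The remaining losses are $m^{1/\varepsilon}=m^{d^{0.98}}$ for the rectangle, $e^{o(\sqrt d)}$ for $C$, and a constant for $A_1$. Their product with the loss in Lemma 2 is $(2m)^{O(d^{0.98})}$. ■

## References

[1] J. Alman, S. Patel, and R. A. Servedio, "Learning functions of halfspaces," arXiv:2603.08700, 2026.

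[2] N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM J. Comput.*, vol. 35, 2006.

[3] F. Bachoc, T. Cesari, and S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates," arXiv:2102.01977, 2021.

[4] A. Basu and T. Oertel, "Centerpoints: A link between optimization and convex geometry," *SIAM J. Optim.*, vol. 27, 2017.

[5] C. K. Chow, "On the characterization of threshold functions," in *Proc. Symp. Switching Circuit Theory and Logical Design*, 1961.

[6] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

[7] J. Fox, J. Pach, and A. Suk, "A polynomial regularity lemma for semialgebraic hypergraphs and its applications in geometry and property testing," *SIAM J. Comput.*, vol. 45, 2016.

[8] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.

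[9] S. Har-Peled, M. Jones, and S. Rahul, "Active learning a convex body in low dimensions," arXiv:1903.03693, 2020.

[10] R. Horst and H. Tuy, *Global Optimization—Deterministic Approaches.* New York: Springer-Verlag, 1990.

[11] Z. Hunter, A. Milojević, B. Sudakov, and I. Tomon, "Disjoint pairs in set systems and combinatorics of low rank matrices," preprint, 2024.

[12] Z. Kelley, S. Lovett, and R. Meka, "Explicit separations between randomized and deterministic number-on-forehead communication," in *Proc. STOC*, 2024.

[13] S. Lovett, "Communication is bounded by root of rank," *J. ACM*, vol. 63, 2016.

[14] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization.* New York: Wiley, 1983.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization.* Boston: Kluwer, 2004.

[16] S. Patel and S. Vempala, "Tight bounds for learning polyhedra with a margin," arXiv:2604.14614, 2026.

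[17] K. Shimizu and M. Lu, "A global optimization method for the Stackelberg problem with convex functions via problem transformation and concave programming," *IEEE Trans. Syst. Man Cyber.*, vol. 25, 1995.

[18] N. Singer and M. Sudan, "Point-hyperplane incidence geometry and the log-rank conjecture," *ACM Trans. Comput. Theory*, vol. 14, 2022.
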